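\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[noend,algoruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\h}{\mathcal{H}}
\newcommand{\Dh}{\Delta(\mathcal{H})}
\newcommand{\dd}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\er}{er_{\mathcal{D}}}

\title{Regularization Cannot Replace Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample optimal Boosting algorithms of recent years train voting classifiers on different parts of the data and then combine them. Could one well-regularized voting classifier do the same job? We prove that it cannot. There is a hypothesis set of VC-dimension $O(d)$ on which, for every regularizer and every strictly decreasing margin loss, all minimizers have error $\Omega(d\ln(m/d)/m)$ on $m$ samples, while a majority of five AdaBoosts has error $O(d/m)$. For real-valued weak hypotheses, we also rule out hinge losses and hard margins.

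For general convex Lipschitz losses, we determine exactly when regularization works. Over voting classifiers, some regularizer learns if and only if the Littlestone dimension is finite, whereas splitting the data and averaging needs only finite VC-dimension. Over the unit ball of a Banach space, some regularizer learns if and only if the space is superreflexive. In particular, there are learnable convex problems on which every regularizer has constant excess risk at every sample size.
\end{abstract}

\section{Introduction}
Boosting builds an accurate classifier by voting over inaccurate ones. Given a hypothesis set $\h\subseteq\{-1,1\}^{\cX}$, an algorithm such as AdaBoost~\cite{FS} finds non-negative weights $\alpha$, finitely supported and summing to $1$, and predicts with the sign of $f_\alpha=\sum_h\alpha_hh$. We write $\Dh$ for the set of these functions. The \emph{margin} of $f$ on a sample $(x,y)$ is $yf(x)$, and its error under a distribution $\dd$ is $\er(f)=\p_{(x,y)\sim\dd}[\sign(f(x))\ne y]$.

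\paragraph{Weak-to-Strong Learning.}
The usual assumption in Boosting is that every reweighing of the data admits a hypothesis with error at most $1/2-\gamma$. By the minimax theorem, this amounts to the existence of an $f\in\Dh$ with margins at least $2\gamma$ on the support of $\dd$. We then call $\dd$ \emph{$\gamma$-weakly learnable}. To avoid questions of measurability, all distributions in this paper have finite support. No bound depends on the size of the support.

\paragraph{Sample Complexity.}
If $\h$ has VC-dimension $d$, the best possible error from $m$ samples is $\Theta(d/(\gamma^2m))$ in the worst case, as shown by Larsen and Ritzert~\cite{LR}. AdaBoost misses this by a logarithmic factor~\cite{HLR,Hog}. Larsen and Ritzert remove the factor by running AdaBoost on many overlapping sub-samples, and Larsen~\cite{Lar} does so with Bagging. H\o gsgaard, Larsen and Mathiasen~\cite{HLM} showed that five disjoint pieces suffice: their \textsc{Majority-of-5} has expected error $O(d/(\gamma^2m))$. The number five was later reduced to three~\cite{HL}.

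\paragraph{Resampling or Regularization?}
These algorithms look different, but all of them \emph{resample}: they train on several parts of the data and combine the results. The more common remedy for overfitting is to train once, with a regularizer. This is enough for halfspaces, where the Support Vector Machine is an optimal learner~\cite{BHMZ}. It is also enough for convex losses in Hilbert space, where empirical risk minimization (ERM) fails and regularized ERM is optimal~\cite{SSSS}. One might therefore expect every hypothesis set to have a regularizer, perhaps a complicated one, that makes a single voting classifier optimal. Is resampling just a convenient substitute for finding this regularizer, or is it more powerful?

\subsection{Our Contributions}
We show that resampling is more powerful. The learners we study are shown as Algorithm~\ref{alg:reg}. A \emph{regularizer} is any function $R$ with values in $[0,\infty]$ that is not identically $\infty$. It need not be convex, continuous or computable. Both $R$ and the margin loss $\phi$ may depend on $\h$, $\gamma$ and $m$, but not on $\dd$ or the training set. An \emph{$\eta$-minimizer} is a point whose objective value is within $\eta$ of the infimum.

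\begin{algorithm}
\DontPrintSemicolon
\KwIn{Training set $S=(x_1,y_1),\dots,(x_m,y_m)$. Margin loss $\phi$. Regularizer $R$.}
Find weights $\alpha$ minimizing $J_S(\alpha)=R(\alpha)+\frac1m\sum_{i=1}^m\phi(y_if_\alpha(x_i))$.\;
\Return{$\sign(f_\alpha)$}
\caption{\textsc{RegularizedVote}($S,\phi,R$)}\label{alg:reg}
\end{algorithm}

Examples include exponential and logistic loss minimization at a fixed total weight~\cite{LV}, entropy-regularized voting~\cite{JMJ}, and penalties on the number of voters. Our first result rules out all regularizers at once.

\begin{theorem}\label{thm:main}
For every $d\ge1$ there is a set $\h\subseteq\{-1,1\}^{\cX}$ of VC-dimension $O(d)$ with the following property. For every $m\ge2000d$, every regularizer $R$ and every strictly decreasing $\phi:[-1,1]\to\mathbb R$, there are a $(1/6)$-weakly learnable distribution $\dd$ and an $\eta>0$ such that, with probability at least $9/10$ over $S\sim\dd^m$, \emph{every} $\eta$-minimizer $\alpha$ of $J_S$ has
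\[
\er(f_\alpha)=\Omega\left(\frac{d\ln(m/d)}{m}\right).
\]
\end{theorem}

On the same instances, \textsc{Majority-of-5} has expected error $O(d/m)$.

Theorem~\ref{thm:main} also has a consequence for finite non-increasing losses such as the hinge loss. Applying it to $\phi(t)-\eta t/4$ shows that, for any prescribed tolerance $\eta>0$, some $\eta$-minimizer is sub-optimal. Exact minimization of such losses is more delicate. For a hard margin constraint, where $\phi$ takes only the values $0$ and $\infty$, the regularizer acts as an arbitrary preference order on the feasible weights. Our second result handles this case when the weak hypotheses are allowed to be real-valued.

\begin{theorem}\label{thm:hard}
There is a constant $\gamma>0$ such that for all $d\ge1$ and $m\ge2000d$ there is a finite set $\h\subseteq[-1,1]^{\cX}$ of pseudo-dimension $O(d)$ with the following property. Let $\phi:[-1,1]\to[0,\infty]$ be convex and non-increasing, and let $R$ be any regularizer for which every $J_S$ attains its infimum. Then there is a $\gamma$-weakly learnable $\dd$ such that, with probability at least $9/10$, some exact minimizer of $J_S$ has error $\Omega(d\ln(m/d)/m)$.
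\end{theorem}

Here ``some'' cannot be replaced by ``every'', as $\phi=R=0$ shows. The benchmark is again $O(d/m)$. Indeed, the analysis in~\cite{HLM} uses $\h$ only through its Rademacher complexity $O(\sqrt{d/m})$, and this bound also holds for pseudo-dimension $O(d)$.

The obstacle to regularization comes from online learning. Recall that the \emph{Littlestone dimension} of $\h$ is the largest depth of a complete binary decision tree, with points of $\cX$ at its internal nodes, in which every leaf is reached by some $h\in\h$. When this dimension is $O(d)$, regularization does attain the optimal rate.

\begin{theorem}\label{thm:upper}
Let $\h\subseteq\{-1,1\}^{\cX}$ have Littlestone dimension $1\le L<\infty$, and let $\phi(t)=\max(\gamma-t,0)^2$. For every $m$ there is a convex regularizer such that, for every $\gamma$-weakly learnable $\dd$, any choice of $m^{-2}$-minimizers has $\E[\er(f_\alpha)]=O(L/(\gamma^2m))$.
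\end{theorem}

\paragraph{General Convex Losses.}
For margin losses, the gap we have found is a logarithmic factor. For general convex losses it becomes the gap between learning and not learning, and we can say exactly when it occurs.

Let $W$ be a convex subset of the unit ball of a real normed space $E$. A \emph{problem} is a distribution over convex $1$-Lipschitz functions $\ell:E\to\mathbb R$. With $F=\E[\ell]$, the \emph{excess risk} of $w$ is $F(w)-\inf_WF$. Given samples $\ell_1,\dots,\ell_m$, regularized ERM minimizes $R(w)+\frac1m\sum_i\ell_i(w)$ over $W$. We say that $R$ \emph{fails by $c$} if there are a problem and an $\eta>0$ such that, for \emph{every} possible training set of size $m$, \emph{every} $\eta$-minimizer has excess risk at least $c$.

For voting classifiers we take $W=\Dh$ with the supremum norm. A loss may then look at many points at once, as in ranking or adversarially robust classification. Let $d^*$ be the dual VC-dimension of $\h$, that is, the VC-dimension obtained by exchanging the roles of points and hypotheses. It is finite whenever $d$ is.

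\begin{theorem}\label{thm:convex}
There is a constant $C$ such that the following holds for every $m$ and every $\h\subseteq\{-1,1\}^{\cX}$ with VC-dimension at most $d$, dual VC-dimension at most $d^*$ and Littlestone dimension $L$, where $d,d^*,L\ge1$.
\begin{enumerate}
\item If $L\ge2^{Cm}$, every regularizer on $\Dh$ fails by $1/160$.
\item If $L\ge Cm^3(d^*+\ln m)$, every convex regularizer on $\Dh$ fails by $1/160$.
\item If $L<\infty$, there is a convex regularizer whose $m^{-2}$-minimizers have expected excess risk $O(\sqrt{L/m})$ on every problem.
\item Averaging ERMs on disjoint pieces (Algorithm~\ref{alg:avg}) has expected excess risk $O((dd^*/m)^{1/4})$ on every problem.
\end{enumerate}
\end{theorem}

Thus regularization learns all problems over $\Dh$ if and only if $\h$ is online learnable, although the data are i.i.d. For bounded VC-dimension, the number of samples that the best convex regularizer needs for a small constant accuracy is polynomially related to $L$. For thresholds on $\mathbb N$ we have $d=d^*=1$ and $L=\infty$, so averaging learns and every regularizer fails for every $m$. The same proofs settle the question for Banach spaces.

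\begin{corollary}\label{cor:banach}
Let $W$ be the unit ball of a Banach space $E$. If $E$ is superreflexive, there are regularizers whose worst-case expected excess risk tends to $0$ as $m\to\infty$. Otherwise, every regularizer fails by $1/640$ for every $m$. Algorithm~\ref{alg:avg} learns whenever $E$ has Rademacher type greater than $1$, which includes the non-reflexive space of James~\cite{J78}.
\end{corollary}

Our main contributions are the lower bounds. The upper bounds use familiar tools and are included to complete the characterizations; we have not tried to optimize the rate in part 4. Three questions remain open. Theorems~\ref{thm:main} and~\ref{thm:hard} concern constant $\gamma$ and do not give the joint dependence on $\gamma$ and $m$. We do not know whether Theorem~\ref{thm:hard} holds for $\{-1,1\}$-valued hypotheses. Finally, we do not know the best exponent of $m$ in part 2.

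\section{Previous Work on Resampling and Regularization}
\textsc{Majority-of-5} builds on the analysis of a majority of three ERMs by Aden-Ali et al.~\cite{AHLZ}, a learner now known to be optimal with high probability~\cite{RZ}. Montasser~\cite{Mon} recently used Bagging to learn VC classes robustly. Algorithm~\ref{alg:avg} is the direct analogue of \textsc{Majority-of-5} for convex losses. As in these works, its analysis looks at the mean behavior of one run. We combine this with a linearization of the losses, as used by Carmon, Livni and Yehudayoff~\cite{CLY}.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{Losses $\ell_1,\dots,\ell_m$. Number of pieces $r$.}
Form $r$ disjoint pieces of $n=\lfloor m/r\rfloor$ losses each.\;
\For{$t=1,\dots,r$}{
Let $w_t\in W$ be a $(1/n)$-minimizer of the average loss on piece $t$, chosen by any fixed rule.\;
}
\Return{$\frac1r\sum_tw_t$}
\caption{\textsc{Average-of-}$r$}\label{alg:avg}
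\end{algorithm}

The closest lower bound for Boosting is that of H\o gsgaard, Larsen and Ritzert~\cite{HLR}. There, an adversarial weak learner steers AdaBoost to a bad vote. In our setting the learner knows $\h$ and optimizes over all of it. Coupon collecting is the standard source of the logarithm in lower bounds for ERM and proper learners~\cite{AO,BHMZ}, and we use it too.

For convex losses in Hilbert space, the failure of ERM was discovered by Shalev-Shwartz et al.~\cite{SSSS} and sharpened by Feldman~\cite{Fel} and by Burla and Livni~\cite{BL}. We borrow their idea of assigning a bad solution to each possible sample. Our proof of part 2 also follows~\cite{BL} in using one component to record the sample and another to overfit. Those problems can all be learned by regularization. Kale, Sekhari and Sridharan~\cite{KSS} defeat every regularizer, but in a model where only the expected loss is required to be convex. Limits of regularization are also known for multiclass classification~\cite{ADDST}.

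In the positive direction, Srebro, Sridharan and Tewari~\cite{SST11} obtain regularizers from online learnability, using the martingale method of Pisier~\cite{P75}. Sridharan~\cite{Sri} shows that the resulting mirror descent is near optimal for i.i.d.\ data under further assumptions on the geometry. Our results give the converse implication, from regularization to online learnability. They resemble the theorem that private learning implies finite Littlestone dimension~\cite{ALMM}, and the result that PAC-Bayes bounds cannot certify the learning of thresholds~\cite{LM}.

\section{Analysis of \textsc{RegularizedVote}}
We begin with the ideas behind Theorems~\ref{thm:main} and~\ref{thm:hard}. Suppose that the data consist of $K$ equally likely \emph{coupons}, and that for every small set of coupons there is a decoy hypothesis that is wrong exactly there. Decoys that are wrong only on unseen coupons look perfect. A regularizer such as entropy resists them, since it charges for concentrating the weight on a few decoys.

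To remove this charge, we nest the construction: each decoy is itself a copy of the whole hypothesis set. Hypotheses then become paths in a tree. Let $V(v)$ be the optimal objective value when exactly the hypotheses below the node $v$ are correct. This value increases down the tree, and it is bounded if $\phi$ is finite. Hence there is a node at which concentrating on any child is almost free. We place the data at that node, and the learner follows the decoys.

With hard margins, $V$ may be unbounded, and arbitrarily small differences in $R$ matter. We then argue with the order of the values alone. We start from the hypothesis that is most expensive to use and make it the target. While descending another branch of the tree, we slowly raise the confidence of the decoys and lower that of the target. If the learner resists the decoys at a node, then some child must be strictly more expensive. If it resists all the way down, we reach a hypothesis that is more expensive than the most expensive one.

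\subsection{Formal Analysis}
\paragraph{Preliminaries.}
We write $[K]=\{1,\dots,K\}$, and $\alpha(G)$ for the total weight of a set $G$ of hypotheses. Throughout this section, $k=1000d$. Both lower bounds use the following lemma, whose proof we postpone.

\begin{lemma}\label{lem:coupon}
For $m\ge2k$ there is an integer $K$ with $k<K\le5m/\ln(m/k)$ such that the following holds. After $m$ independent uniform draws from $[K]$, the set $N$ of elements never drawn satisfies $k\le|N|\le3k/2$ with probability at least $0.95$.
\end{lemma}

Note that $k/K=\Omega(d\ln(m/d)/m)$. It thus suffices to prove that the error is $\Omega(k/K)$.

\paragraph{Analysis.}
We first treat strictly decreasing losses.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $K>k$, take an infinite rooted tree in which the edges from a node to its children are labeled by the $k$-subsets of $[K]$ and by three letters $\mathsf A,\mathsf B,\mathsf C$. We write $vs$ for the child of $v$ along the label $s$. A point of $\cX$ is a triple $(v,a,j)$, where $v$ is a node in the tree for some $K$, $a$ is a letter and $j\in[K]$. There is one hypothesis $h_\theta$ for each infinite path $\theta$ from a root. We set $h_\theta(v,a,j)=1$ if $\theta$ passes through a child $vs$, where $s$ is either a letter different from $a$ or a set not containing $j$. Otherwise $h_\theta(v,a,j)=-1$.

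\emph{The VC-dimension.} Fix $n=10k$ points and a path $\theta$. If $\theta$ visits none of their nodes, all values are $-1$. Otherwise, let $v$ be the deepest of their nodes that it visits. Then $v$ determines the value of $h_\theta$ on every point whose node is not $v$. The remaining values are determined by the next label on $\theta$, and for a set label only its intersection with the at most $n$ occurring coupons matters. The number of patterns is therefore at most
\begin{equation}\label{eq:count}
1+n\left(3+(en/k)^k\right)<2^n-n.
\end{equation}
Hence the VC-dimension is less than $10k$.

\emph{The distribution.} Take $K$ from Lemma~\ref{lem:coupon} and work in its tree. Let $\h_v$ be the set of hypotheses whose path visits $v$, and define
\[
V(v)=\inf_\alpha\left\{R(\alpha)+\phi(2\alpha(\h_v)-1)\right\}.
\]
All these values lie between $\inf R+\phi(1)$ and $\inf R+\phi(-1)$. Every subinterval of $[-1,1]$ of length $1/(8m)$ contains two consecutive multiples of $1/(16m)$. There is thus a $\kappa>0$ such that $\phi$ drops by at least $\kappa$ across every such interval. Put $\eta=\kappa/(2m)$ and fix a node $v$ with $V(v)>\sup V-\eta$.

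Let $\dd$ be uniform on the $3K$ points $(v,a,j)$, all with label $1$. The average of three hypotheses passing through $v\mathsf A$, $v\mathsf B$ and $v\mathsf C$ has margin $1/3$ on each of them. So $\dd$ is $(1/6)$-weakly learnable.

\emph{The error.} With probability at least $0.95-3(2/3)^m\ge0.9$, the training set contains all three letters and its set $N$ of unseen coupons has $k\le|N|\le3k/2$. Assume this, and pick a $k$-set $s\subseteq N$. Every hypothesis in $\h_{vs}$ is correct on all of $S$. Thus $f_\alpha(x_i)\ge2\alpha(\h_{vs})-1$ for all $\alpha$ and $i$, and
\begin{equation}\label{eq:cheap}
\inf J_S\le V(vs)<V(v)+\eta.
\end{equation}
Let $G_i$ be the set of hypotheses in $\h_v$ that are wrong on $x_i$, and let $G=\bigcup_iG_i$. Then $f_\alpha(x_i)=2\alpha(\h_v)-1-2\alpha(G_i)$. If $\alpha(G)>1/16$, some $i$ has $2\alpha(G_i)>1/(8m)$, and so
\[
J_S(\alpha)\ge R(\alpha)+\phi(2\alpha(\h_v)-1)+\kappa/m\ge V(v)+2\eta.
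\]
By~\eqref{eq:cheap}, every $\eta$-minimizer therefore has $\alpha(G)\le1/16$.

A hypothesis outside $G$ either misses $v$, or continues from $v$ along a $k$-subset of $N$. In both cases it equals $-1$ on at least two thirds of the points $(v,a,j)$ with $j\in N$. The average of $f_\alpha$ over these points is thus at most $-\frac13\cdot\frac{15}{16}+\frac1{16}=-\frac14$. Since $f_\alpha\ge-1$, it is negative on at least a quarter of them. This gives $\er(f_\alpha)\ge k/(4K)$.
\end{proof}

The proof uses only the weights of subtrees. It therefore also applies when $\alpha$ may be any probability measure on paths. Taking $\phi$ linear and $R$ a relative entropy, it covers the majority vote of a Gibbs posterior, for any prior and any positive temperature.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $K$ from Lemma~\ref{lem:coupon} and put $\xi=1/(5m)$, $T=10m$ and $\gamma_0=e^{-18}$. For $0\le t\le T$, let
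\[
p_t=-1+t\xi,\qquad q_t=(1+9\xi)^{-t}.
\]
Then $p_t$ rises from $-1$ to $1$, while $q_0=1$ and $q_t\ge\gamma_0$. We prove the theorem with $\gamma=\gamma_0/2$.

\emph{The hypothesis set.} Consider the tree of depth $T+1$ whose edges are labeled by the $k$-subsets of $[K]$. The hypotheses are its leaves $\theta$, and we specify a point by the vector of values that the hypotheses take on it. Let $\pi$ be a leaf and $v$ a node at depth $t+1$, where $0\le t\le T$, such that $\pi$ and $v$ lie under different children of the root. The domain contains the point $c_{\pi,v}$ and, if $t<T$, the points $x_{\pi,v,j}$ for $j\in[K]$, where
\[
c_{\pi,v}(\theta)=\begin{cases}q_t&\theta=\pi,\\p_t&\theta\text{ is under }v,\\-1&\text{otherwise,}\end{cases}
\qquad
x_{\pi,v,j}(\theta)=\begin{cases}q_{t+1}&\theta=\pi,\\p_{t+1}&\theta\text{ is under some }vs\text{ with }j\notin s,\\-1&\text{otherwise.}\end{cases}
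\]
A node counts as being under itself. Given $n=10k$ points, set aside the at most $n$ leaves $\pi$ that they name. The other hypotheses produce no more value vectors than counted in~\eqref{eq:count}, by the same argument. The pseudo-dimension is thus less than $10k$.

\emph{The distribution.} For a point $c$, let $V(c)=\min_\alpha\{R(\alpha)+\phi(f_\alpha(c))\}$. The minimum is attained, since this is the objective for $m$ copies of $(c,1)$. Let $M(c)$ be the supremum of $f_\alpha(c)$ over the minimizers, and order the pairs $\cost(c)=(V(c),-M(c))$ lexicographically. If $c\le c'$ coordinatewise, then $V(c)\ge V(c')$. In case of equality, every minimizer for $c$ is one for $c'$, so $M(c)\le M(c')$. Hence $c\le c'$ implies $\cost(c)\ge\cost(c')$.

Let $e_\pi$ be the vector that is $1$ at $\pi$ and $-1$ elsewhere. It equals $c_{\pi,v}$ when $v$ has depth $1$. Fix a leaf $\pi$ maximizing $\cost(e_\pi)$. Start from a child $v$ of the root that is not above $\pi$, and keep moving to a child as long as this strictly increases $\cost(c_{\pi,v})$. This cannot end at a leaf $v$, since then $c_{\pi,v}\ge e_v$ would give $\cost(e_\pi)<\cost(c_{\pi,v})\le\cost(e_v)$. We thus stop at an internal node $v$, at depth $t+1$ say, with
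\begin{equation}\label{eq:peak}
\cost(c_{\pi,vs})\le\cost(c_{\pi,v})\quad\text{for all }s.
\end{equation}
Let $\dd$ be uniform on the points $x_{\pi,v,j}$, all with label $1$. The hypothesis $\pi$ has margin $q_{t+1}\ge\gamma_0$ on them. Write $c=c_{\pi,v}$, $q=q_{t+1}$ and $A=1+p_{t+1}$.

\emph{Good weights have margin to spare.} Fix a training set $x_1,\dots,x_m$ whose set $N$ of unseen coupons has $k\le|N|\le3k/2$. Call $\alpha$ \emph{good} if the average of $f_\alpha(x_{\pi,v,j})$ over $j\in N$ is at least $-\gamma_0$. If $\alpha$ is not good, then $f_\alpha$ is negative on at least a $\gamma_0$ fraction of these points, so $\er(f_\alpha)\ge\gamma_0k/K$. It remains to find a minimizer that is not good.

For a good $\alpha$, let $a$ be the weight of $\pi$ and let $g$ be the weight under the children $vs$ with $s\not\subseteq N$. Over the unseen points, the hypotheses counted by $g$ have average value at most $A-1$. All other hypotheses except $\pi$ have average value at most $-1/3$. Thus $-\gamma_0\le qa-(1-a)/3+Ag$. Writing $\gamma_0=\gamma_0a+\gamma_0(1-a)$ and using $\gamma_0\le\min(q,1/12)$, we get
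\[
1-a\le8qa+4Ag.
\]
In particular, $qa+Ag\ge\gamma_0/9$. Each hypothesis counted by $g$ takes the value $-1$ on some training point. Since $q_t-q=9\xi q$ and $1/m=5\xi$, it follows that
\begin{equation}\label{eq:spare}
f_\alpha(c)-\frac1m\sum_if_\alpha(x_i)\ge9\xi qa-\xi(1-a)+5\xi Ag\ge\xi(qa+Ag)\ge\frac{\xi\gamma_0}9.
\end{equation}
By Jensen's inequality and monotonicity of $\phi$, every good $\alpha$ therefore satisfies
\begin{equation}\label{eq:jensen}
J_S(\alpha)\ge R(\alpha)+\phi(f_\alpha(c)).
\end{equation}

\emph{Some minimizer is not good.} Suppose that all minimizers of $J_S$ are good. Pick a $k$-set $s\subseteq N$ and put $c'=c_{\pi,vs}$. Then $c'\le x_i$ coordinatewise for all $i$. Together with~\eqref{eq:jensen} and~\eqref{eq:peak}, this gives
\[
V(c)\le\min J_S\le V(c')\le V(c).
\]
All three values are equal, so~\eqref{eq:peak} gives $M(c')\ge M(c)$. Now let $\alpha$ be any minimizer for $c'$. It minimizes $J_S$ and is hence good. By~\eqref{eq:jensen}, it is also a minimizer for $c$. Then~\eqref{eq:spare} yields $M(c)\ge f_\alpha(c)\ge f_\alpha(c')+\xi\gamma_0/9$. Taking the supremum over $\alpha$ gives $M(c)>M(c')$, a contradiction.
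\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coupon}]
We have $\E|N|=\psi(K)$ for $\psi(t)=t(1-1/t)^m$. Here $\psi(1)=0$, and $\psi'(t)\in[0,1]$ is the probability that a binomial variable with parameters $m$ and $1/t$ is at most $1$. Let $K$ be the least integer with $\psi(K)\ge5k/4$. Then $K>k$ and $\psi(K)\le5k/4+1$. For $t=4m/\ln(m/k)$ we have
\[
\psi(t)\ge te^{-2m/t}=4k\frac{\sqrt{m/k}}{\ln(m/k)}\ge4k,
\]
so $K\le t+1\le5m/\ln(m/k)$. The events that different coupons are unseen are negatively correlated, so the variance of $|N|$ is at most $\psi(K)$. By Chebyshev's inequality, $|N|$ is within $k/5$ of its mean except with probability $25\psi(K)/k^2<0.05$.
\end{proof}

We turn to Theorem~\ref{thm:upper}. It follows from the next lemma by the stability argument for smooth losses~\cite{SSSS,SST10}.

\begin{lemma}\label{lem:rho}
If $\h$ has Littlestone dimension $1\le L<\infty$, there is a convex $\rho:\Dh\to[0,O(L)]$ such that for all $w,w'\in\Dh$,
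\[
\rho\left(\frac{w+w'}2\right)\le\frac{\rho(w)+\rho(w')}2-\frac{\|w-w'\|_\infty^2}4.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $J=\lambda\rho+\frac1m\sum_j\ell_j$ for convex losses $\ell_j$, and let $J'$ be obtained by replacing $\ell_i$ with an independent copy $\ell_i'$. Let $w,w'$ be the chosen $\eta$-minimizers and put $\zeta=\|w-w'\|_\infty$. Comparing $w$ with the midpoint gives $J(w')-J(w)\ge\lambda\zeta^2/2-2\eta$. Adding the symmetric inequality for $J'$, we get
\begin{equation}\label{eq:stable}
\lambda\zeta^2\le\frac{\ell_i(w')-\ell_i(w)+\ell_i'(w)-\ell_i'(w')}m+4\eta.
\end{equation}
Now take $\ell_j(w)=\phi(y_jw(x_j))$, $\lambda=4/m$ and $\eta=m^{-2}$. Put $s=\sqrt{\ell_i(w)}$ and $s'=\sqrt{\ell_i'(w')}$. As $\sqrt\phi$ is $1$-Lipschitz, \eqref{eq:stable} gives $4\zeta^2\le2\zeta(s+s')+2\zeta^2+4/m$. Hence $\zeta^2\le(s+s')^2+4/m$ and
\[
\ell_i(w')\le(s+\zeta)^2\le6s^2+4s'^2+8/m.
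\]
The variables $s$ and $s'$ have the same distribution, and $w'$ is independent of $\ell_i$. Averaging over $i$, the expected test loss is at most $10$ times the expected training loss plus $8/m$. The training loss is $O(L/m)$, by comparison with a function of margin $2\gamma$. Finally, a misclassified point has loss at least $\gamma^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rho}]
Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, and let each $x_t\in\cX$ be determined by the earlier signs. Alon et al.~\cite{ABDMNY} proved that $\E\sup_h\sum_{t\le n}\sigma_th(x_t)\le C\sqrt{Ln}$ for a universal $C$. We first deduce that for real coefficients $a_t$, also determined by the earlier signs,
\begin{equation}\label{eq:weighted}
\E\sup_h\sum_{t\le n}\sigma_ta_th(x_t)\le3C\sqrt{LQ},\qquad\text{where }Q=\E\sum_{t\le n}a_t^2.
\end{equation}
By continuity and scaling, we may assume that the $a_t$ are integers and $Q\ge1$. Generate $\sigma_ta_t$ by running a simple random walk until it reaches $\pm a_t$, using the point $x_t$ in every step. If $a_t=0$, draw $\sigma_t$ separately. This turns the sum into an unweighted sum of expected length $Q$. Cut it into blocks of length $\lceil Q\rceil$. In expectation, at most two blocks are started. Given the past, each contributes at most $C\sqrt{L\lceil Q\rceil}$ in expectation, because the supremum is a submartingale and stopping early cannot increase its mean. This proves~\eqref{eq:weighted}.

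Following Pisier~\cite{P75}, let $\Gamma(w)$ be the supremum of $\E\sum_t\|\delta_t\|_\infty^2$ over all finite martingales $w_t=w_{t-1}+\sigma_t\delta_t$ that start at $w$ and stay in $\Dh$, where $\delta_t$ is determined by the earlier signs. For such a martingale of length $n$, let $x_t$ maximize $|\delta_t|$ and put $a_t=\delta_t(x_t)$. The maximum is attained since $\delta_t$ takes finitely many values. Then
\[
Q=\E\sum_t\sigma_ta_tw_n(x_t)\le3C\sqrt{LQ}.
\]
Hence $0\le\Gamma\le9C^2L$. Starting at the midpoint and moving first to $w$ or $w'$ shows that $\rho=9C^2L-\Gamma$ satisfies the claimed inequality. It is bounded and midpoint convex, and therefore convex.
\end{proof}

\section{Analysis of General Convex Losses}
We can no longer design the hypothesis set, but we have more freedom in designing the losses. The lower bounds take two steps. First, descending a Littlestone tree as before, we find a loss for which the regularized objective has a huge number of well-separated near-minimizers. Second, we select from these, or from their convex combinations, one point for each possible training set. We then add losses that pull the learner to the point assigned to its training set, and that are large at this point for every unseen sample.

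\subsection{Formal Analysis}
\paragraph{Preliminaries.}
A \emph{$\beta$-separated tree} in $W$ assigns a non-empty convex set $W_v\subseteq W$ to each node of a complete binary tree. The set of a child must be contained in that of its parent, and the sets of two siblings must be at distance at least $\beta$. A Littlestone tree gives a $2$-separated tree of the same depth in $\Dh$, by letting $W_v$ be the convex hull of the hypotheses that reach $v$.

We take regularizers to be functions on $W$. This covers regularizers on weights, by passing to $\inf\{R(\alpha):f_\alpha=w\}$, which preserves convexity and $\eta$-minimizers.

We use the standard fact that a class of VC-dimension $d$ has Rademacher complexity $O(\sqrt{d/n})$ on any $n$ points~\cite{VW}. Applied to the dual class, as in~\cite{MY}, it shows that i.i.d.\ elements $w_1,\dots,w_t$ of $\Dh$ satisfy
\begin{equation}\label{eq:dual}
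\E\Big\|\frac1t\sum_iw_i-\E w_1\Big\|_\infty=O\big(\sqrt{d^*/t}\big).
\end{equation}
To see this, draw a hypothesis $h_i$ with mean $w_i$ for each $i$, apply the fact to the $h_i$, and use Jensen's inequality.

\paragraph{Analysis.}
The two steps are captured by the following lemmas, which we prove after using them.

\begin{lemma}\label{lem:flat}
Let $\tau>0$ and $0<\eps\le\beta/4$, and suppose that $W$ has a $\beta$-separated tree of depth $b\lceil1/\tau\rceil$. Then either $R$ fails by $\eps/2$, or there are a convex $1$-Lipschitz $\ell\ge0$ and a set $P\subseteq W$ of $2^b$ points, at pairwise distance at least $\beta/2$, such that every $w\in P$ satisfies
\begin{equation}\label{eq:flat}
R(w)+\ell(w)/2\le\inf_W(R+\ell/2)+2\tau\qquad\text{and}\qquad\ell(w)\le\eps.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:trap}
Let $0<\eps\le1$, $B\ge1$, $\delta=\eps/(32m)$ and $\tau=\eps^2/(576mB)$. Let $\ell\ge0$ be convex and $1$-Lipschitz. Suppose that there are points $p_T\in W$ for $T\subseteq[2m]$, and affine $B$-Lipschitz functions $\lambda_z$ for $z\in[2m]$, such that
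\begin{enumerate}
\item[(a)] every $p_T$ satisfies~\eqref{eq:flat};
\item[(b)] $|\lambda_z(p_T)-1\{z\in T\}|\le\delta$ for all $z$ and $T$;
\item[(c)] every $p_T$ is at distance at least $10\eps$ from the convex hull of the others.
\end{enumerate}
Then $R$ fails by $\eps/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:convex}, parts 1 and 2]
We prove part 1 for any $W$ and $0<\beta\le2$: if $W$ has a $\beta$-separated tree of depth $2^{C_\beta m}$, then every regularizer fails by $\beta/320$. Put $\eps=\beta/160$. In each part we specify $B$ and $b$, take $\delta$ and $\tau$ from Lemma~\ref{lem:trap}, and may assume that Lemma~\ref{lem:flat} supplies a set $P$.

We select points by the following observation. Suppose that every list of $M-1$ points from a finite set \emph{blocks} less than a $1/M$ fraction of that set. Then there is a list of $M$ points, none of which is blocked by the others. Indeed, $M$ independent uniform points work with positive probability, by a union bound.

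Say first that a list blocks the points at distance less than $\beta/8$ from its linear span. Moving the blocked points of $P$ into the span gives points of norm at most $2$ and pairwise distance at least $\beta/4$. By comparing volumes, there are at most $(1+16/\beta)^M$ of them. So if $2^b>M(1+16/\beta)^M$, there are $e_1,\dots,e_M\in P$, each at distance at least $\beta/8$ from the span of the others. By the Hahn--Banach theorem, there are linear functionals $\mu_i$ with
\begin{equation}\label{eq:biorth}
\mu_i(e_j)=1\{i=j\}\qquad\text{and}\qquad\|\mu_i\|\le8/\beta.
\end{equation}

\emph{Arbitrary regularizers.} Take $M=4^m$ and index the points and functionals in~\eqref{eq:biorth} by the subsets of $[2m]$. Put $p_T=e_T$ and $\lambda_z=\sum_{T\ni z}\mu_T$. Conditions (a)--(c) hold with $B=8M/\beta$. We have $b=O_\beta(M)$ and $1/\tau=O_\be(mM)$, so depth $2^{C_\beta m}$ suffices. Taking $\beta=2$ proves part 1.

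\emph{Convex regularizers.} Now $W=\Dh$, $\beta=2$ and $\eps=1/80$. Use~\eqref{eq:biorth} for only $2m+1$ points $e_0,\dots,e_{2m}$. The vectors $(\mu_z(u))_{z\in[2m]}$ for $u\in P$ lie in $[-4,4]^{2m}$. By the pigeonhole principle, there is a set $P'\subseteq P$ of size $2^{b-O(m\ln(2m))}$ on which each $\mu_z$ varies by at most $\delta/(40m)$.

We select again, now saying that a list blocks the points at distance less than $1/4$ from its convex hull. By~\eqref{eq:dual}, every point of the hull is within $1/8$ of an average of $t=O(d^*)$ members of the list. So every blocked point is within $3/8$ of such an average, and each average is this close to at most one point of $P'$. A list of fewer than $4^m$ points thus blocks at most $4^{mt}$ points. For a suitable $b=O(m(d^*+\ln m))$, we obtain points $u_T\in P'$ for $T\subseteq[2m]$, each at distance at least $1/4$ from the hull of the others. Define
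\[
p_T=\frac{19}{20}u_T+\frac1{40m}\Big(\sum_{z\in T}e_z+(2m-|T|)e_0\Big),\qquad
\lambda_z=40m\Big(\mu_z-\frac{19}{20}\mu_z(u_\emptyset)\Big).
\]
Each $p_T$ is a convex combination of points of $P$, so (a) holds by convexity of $R$ and $\ell$. Condition (b) holds by the choice of $P'$, and we may take $B=160m$. The distance in (c) is at least $\frac{19}{20}\cdot\frac14-\frac2{20}>10\eps$. Since $1/\tau=O(m^2)$, depth $O(m^3(d^*+\ln m))$ suffices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Put $\ell_v=\dist(\cdot,W_v)$ and $V(v)=\inf_W(R+\ell_v/2)$. All values of $V$ lie in $[\inf R,\inf R+1]$. Hence there is a node $v$ whose $2^b$ descendants $u$ at distance $b$ all have $V(u)\le V(v)+\tau$. Otherwise we could increase $V$ by more than $\tau$ in each of $\lceil1/\tau\rceil$ successive descents.

Suppose that for one such $u$ and some $\eta>0$, all $\eta$-minimizers of $R+\ell_u/2$ have $\ell_u\ge\eps$. Then $R$ fails by $\eps/2$ on the problem consisting of the single loss $\ell_u/2$. Otherwise, we can choose for each $u$ a $\tau$-minimizer $w_u$ with $\ell_u(w_u)<\eps$. Since $\ell_v\le\ell_u$, these points satisfy~\eqref{eq:flat} with $\ell=\ell_v$. Their pairwise distances are at least $\beta-2\eps\ge\beta/2$.
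\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Let $Q_z=\conv\{p_T:z\in T\}$, $\Lambda=\sum_z\lambda_z$ and $\kappa=\eps/(48mB)$. The problem is the uniform distribution on the $2m$ losses
\[
\tfrac12\ell(w)+\tfrac14\dist(w,Q_z)+\kappa\Lambda(w),\qquad z\in[2m].
\]
They are convex, and they are $1$-Lipschitz since $\kappa\Lambda$ is $(\eps/24)$-Lipschitz.

Fix any training set $z_1,\dots,z_m$, let $U$ be the set of its elements, and let $w$ be a $\tau$-minimizer. We show that $w$ is close to $p_U$. Write $D_z=\dist(w,Q_z)$ and $D=\frac1m\sum_iD_{z_i}$. As $p_U\in Q_z$ for all $z\in U$, comparing $w$ with $p_U$ and using (a) gives
\begin{equation}\label{eq:compare}
D/4+\kappa\left(\Lambda(w)-\Lambda(p_U)\right)\le3\tau.
\end{equation}
Let $w'$ be a point nearest to $w$ in the convex hull of all the $p_T$, and write $w'=\E[p_{\mathbf T}]$ for a random set $\mathbf T$. Then $\|w-w'\|\le D_z$ for every $z$. Hence $\|w-w'\|\le D$ and $\dist(w',Q_z)\le2D_z$. By (b),
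\[
\p[z\in\mathbf T]+\delta\ge\lambda_z(w')\ge1-\delta-2BD_z.
\]
Summing over $z\in U$ gives $\E|U\setminus\mathbf T|\le2m\delta+2mBD$. For every $T$ we have $|\Lambda(p_T)-|T||\le2m\delta$ and $|T|-|U|\ge1\{T\ne U\}-2|U\setminus T|$. Since $\Lambda$ is $2mB$-Lipschitz,
\[
\Lambda(w)-\Lambda(p_U)\ge\E|\mathbf T|-|U|-4m\delta-2mBD\ge\p[\mathbf T\ne U]-8m\delta-6mBD.
\]
Inserting this in~\eqref{eq:compare} gives $D/8+\kappa\,\p[\mathbf T\ne U]\le3\tau+8m\delta\kappa$. As $\kappa\le1/4$, we conclude that
\[
\|w-p_U\|\le D+2\,\p[\mathbf T\ne U]\le6\tau/\kappa+16m\delta=\eps.
\]
At least half of the elements $z$ lie outside $U$, and for each of them (c) now gives $D_z\ge9\eps$. On the other hand, $p_{[2m]}$ belongs to every $Q_z$. Therefore
\[
F(w)-F(p_{[2m]})\ge\frac{9\eps}8-\frac\eps2-\frac\eps{12}>\frac\eps2.\qedhere
\]
\end{proof}

It remains to prove the upper bounds.

\begin{proof}[Proof of Theorem~\ref{thm:convex}, parts 3 and 4]
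For part 3, take $R=\lambda\rho$ with $\rho$ from Lemma~\ref{lem:rho}, $\lambda=1/\sqrt{Lm}$ and $\eta=m^{-2}$. For $1$-Lipschitz losses, \eqref{eq:stable} gives $\zeta\le2/(\lambda m)+2\sqrt{\eta/\lambda}=O(\sqrt{L/m})$. This bounds the expected difference between test loss and training loss. The training loss exceeds that of any fixed point by at most $O(\lambda L)+\eta=O(\sqrt{L/m})$.

For part 4, let $\bar w=\E[w_1]$, where $w_1$ is trained on $\ell_1,\dots,\ell_n$. Fix a subgradient at $\bar w$ for every loss in the support. These have norm at most $1$. Let $\hat g$ be the average of the subgradients of $\ell_1,\dots,\ell_n$, and let $\bar g=\E[\hat g]$. By convexity,
\[
\inf_WF+\frac1n\ge\E\Big[\frac1n\sum_i\ell_i(w_1)\Big]\ge F(\bar w)+\E[\hat g(w_1-\bar w)]=F(\bar w)+\E[(\hat g-\bar g)(w_1)].
\]
By symmetrization, and since $F$ is $1$-Lipschitz, the expected excess risk of Algorithm~\ref{alg:avg} is at most
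\begin{equation}\label{eq:avg}
\frac1n+2\sup_{\|g_i\|\le1}\E\sup_{w\in W}\frac1n\sum_{i=1}^n\sigma_ig_i(w)+\E\Big\|\frac1r\sum_tw_t-\bar w\Big\|.
\end{equation}
For fixed $g_1,\dots,g_n$, the middle expectation is approximated arbitrarily well using finitely many hypotheses. On their span, each $g_i$ is a convex combination of the functionals $w\mapsto\pm w(x)$. The expectation is convex in each $g_i$, so the middle term is $O(\sqrt{d/n})$. The last term is $O(\sqrt{d^*/r})$ by~\eqref{eq:dual}. If $m\ge4dd^*$, the choice $r=\lceil\sqrt{md^*/d}\,\rceil$ proves the claim. For smaller $m$ the claim is trivial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:banach}]
Suppose that $E$ is not superreflexive. By a theorem of James~\cite{J72}, for every $n$ there are $w_1,\dots,w_n\in W$ and functionals $g_1,\dots,g_n$ of norm at most $1$ with $g_i(w_j)=\frac12\cdot1\{i\le j\}$. The convex hulls of the dyadic blocks of such sequences form $(1/2)$-separated trees of any depth. By the proof of part 1, every regularizer fails by $1/640$.

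Suppose that $E$ is superreflexive. By a theorem of Pisier~\cite{P75}, there are an equivalent norm $|\cdot|$ and constants $q\ge2$ and $c>0$ such that
\[
\left|\frac{w+w'}2\right|^q\le\frac{|w|^q+|w'|^q}2-c\|w-w'\|^q.
\]
Take $R=\lambda|\cdot|^q$ with $\lambda=m^{-1/2}$, and tolerance $\eta=m^{-2}$. The derivation of~\eqref{eq:stable} gives $4c\lambda\zeta^q\le2\zeta/m+4\eta$. Both $\zeta$ and $\sup_WR$ thus tend to $0$, and so does the expected excess risk.

Finally, suppose that $E$ has type $p>1$. This means that $\E\|\sum_{i\le n}\sigma_iw_i\|=O((\sum_i\|w_i\|^p)^{1/p})$, and it implies that the dual space has some type $p'>1$~\cite{P16}. The bound~\eqref{eq:avg}, which holds in any normed space, is then $O(n^{1/p'-1}+r^{1/p-1})$. It tends to $0$ for $r=\lceil\sqrt m\,\rceil$. James~\cite{J78} constructed a non-reflexive space of type $2$, to which both this bound and the lower bound apply.
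\end{proof}

\end{document}
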